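# Sequential Convex Programming under Polyhedral Approximation: The Probability of Local Convergence

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper asks how often full-step sequential convex programming (SCP) converges locally when the convex set in its subproblems is replaced by a fine polytope. The set is any compact convex set, the approximating polytopes are arbitrary but fixed, and the cost vector and right-hand side are drawn from a density. For $C^2$ constraints satisfying Robinson's condition at the minimizers, the probability that the global minimizer attracts SCP lies asymptotically between the means of $\prod_i\min\{1,\theta_i\}$ and $\min\{1,\prod_i\theta_i\}$. The $\theta_i$ are the eigenvalues of a sensitivity matrix. Under strong regularity they equal $1/(1-r_i)$, where the $r_i$ are the eigenvalues of the linearized SCP iteration on the original set. Neither bound can be improved near a nondegenerate minimizer at which the boundary is $C^2$ and positively curved. A spacecraft maneuver serves as an example.

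## 1 Introduction and Problem Statement

We study the parametric nonconvex program

$$\min_x\ c^Tx\quad\text{s.t.}\quad g(x)=b,\ \ x\in\Omega, \tag{$\mathrm P(p;\Omega)$}$$

where $p=(c,b)\in\mathbf R^{n+m}$, the map $g:\mathbf R^n\to\mathbf R^m$ is $C^2$, and $\Omega$ is nonempty, compact and convex.

The SCP method of Tran Dinh and Diehl [13] linearizes $g$ and keeps $\Omega$. They prove local linear convergence when the convex subproblem is strongly regular and the Hessian of the Lagrangian is small enough. Since the objective is linear, all the curvature available to the method comes from $\Omega$. It is common to replace a curved set by a polyhedral one in order to use a linear programming solver (see, e.g., [1]). This hardly changes the optimal value, but it removes the curvature. *Does the convergence of SCP survive, and how much does the choice of polytope matter?*

For a fixed problem, the smooth and the polyhedral cases are both understood. For smooth problems with LICQ and strict complementarity, Messerer and Diehl [9] determine the exact linear rate. On a polytope, SCP is sequential linear programming, which converges quadratically to a nondegenerate solution that is fully determined by its active constraints [7, 8]. These results do not say how often an approximate problem has such a solution.

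The closest work that we know comes from geometry. Domokos, Lángi and Szabó [4] express the mean numbers of static equilibria on equidistant discretizations of $C^3$ curves and convex surfaces through the principal curvatures. Their formulas have the same determinantal form as Theorem 2 below, and are obtained by counting lattice points. Arbitrary approximations have no lattice structure. Moreover, a mean number bounds the probability of existence only from above.

**1.1. Contribution.** The main result is Theorem 1. Under a constraint qualification and for randomly drawn $p$, it bounds the asymptotic probability of local convergence from both sides, for every sequence of polytopes converging to $\Omega$. No smoothness of $\Omega$ is required. Theorem 2 shows that the limiting mean number of attractors is the same for all approximations. Theorem 3 shows that the probability can depend on the approximation: near each nondegenerate problem with a $C^2$, positively curved boundary, both bounds are approached by suitable polytopes.

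**1.2. Problem Statement.** Let $C$ be nonempty, compact and convex, with normal cone $N_C$ and projection $\Pi_C$. We call $z=(x,\lambda)$ a KKT point of $\mathrm P(p;C)$, and $x$ stationary, if

$$y:=-c-\nabla g(x)\lambda\in N_C(x),\qquad g(x)=b .$$

We abbreviate $G:=\nabla g(x)\in\mathbf R^{n\times m}$ and $E:=\sum_i\lambda_i\nabla^2g_i(x)$. Robinson's constraint qualification (CQ) holds at $x$ if $-G\mu\in N_C(x)$ implies $\mu=0$. A minimizer that satisfies it is stationary. Minimizers are global unless stated otherwise, and $|\cdot|$ applied to a set is Lebesgue measure.

We use a normal map in the sense of Robinson [11]. For $\zeta=(w,\lambda)$, put $x=\Pi_C(w)$, $y=w-x$ and

$$F_C(\zeta):=\big(-y-\nabla g(x)\lambda,\ g(x)\big).$$

This map is locally Lipschitz, and $F_C^{-1}(p)$ is in bijection with the KKT points of $\mathrm P(p;C)$. The derivative $D:=\Pi_C'(w)$ exists almost everywhere, and it is symmetric with $0\preceq D\preceq I$. Where it exists, define

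$$M(t):=\begin{bmatrix}I-D+tED&G\\-G^TD&0\end{bmatrix},\qquad \Delta_C(\zeta;t):=\det M(t). \tag{1}$$

Then $F_C'(\zeta)=-M(1)$, so the area formula [5] reads

$$\int f(\zeta)\,|\Delta_C(\zeta;1)|\,d\zeta=\int\sum_{\zeta\in F_C^{-1}(p)}f(\zeta)\,dp \tag{2}$$

for measurable $f\ge0$. We call $p$ *regular for $C$* if $D$ exists and $\Delta_C(\zeta;1)\neq0$ at every $\zeta\in F_C^{-1}(p)$. By (2), almost every $p$ is regular.

**1.3. Sequential Convex Programming on a Polytope.** The full-step SCP algorithm takes as $x^{k+1}$ a solution of

$$\min_x\ c^Tx\quad\text{s.t.}\quad g(x^k)+\nabla g(x^k)^T(x-x^k)=b,\ \ x\in C. \tag{3}$$

If $C$ is a polytope, we take a vertex solution. A stationary point is an *attractor* if, from every sufficiently close starting point, the subproblems have unique solutions and the iterates converge to it.

Let $C$ be a polytope. For a face $\Phi$, let $L$ be its direction space and $N(\Phi)$ its normal cone, which spans $L^\perp$. The open cells $\operatorname{relint}\Phi+\operatorname{relint}N(\Phi)$ cover $\mathbf R^n$ up to a null set. For polytopes we add to the definition of regularity that each $w$ lies in a cell. Almost every $p$ is still regular.

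On a cell, $D$ is the orthogonal projector onto $L$. Put $T:=L\cap\ker G^T$ and call $d:=\dim T$ the number of *degrees of freedom*. Writing (1) in an orthonormal basis adapted to $T\subset L\subset\mathbf R^n$ gives

$$\Delta_C(\zeta;t)=t^d\,\det(G^TDG)\,\det(E|_T). \tag{4}$$

Here $E|_T$ is the restricted quadratic form, and the first and last factors equal $1$ if $d=0$. Thus $\Delta_C(\zeta;0)$ equals $|\Delta_C(\zeta;1)|$ when $d=0$ and vanishes otherwise. The next lemma records the familiar dichotomy for sequential linear programming (cf. [7, 8]).

**Lemma 1.** *Let $p$ be regular for a polytope $C$, and let $(x,\lambda)$ be a KKT point. If $d=0$, then $x$ is an attractor and the convergence is quadratic. If $d\ge1$, then no SCP sequence accumulates at $x$.*

*Proof.* By (4), $G^T$ maps $L$ onto $\mathbf R^m$, so $\dim L=m+d$.

Let $d=0$ and let $x^k$ be close to $x$. There is a unique $x_+\in x+L$ satisfying the equation in (3), and a unique $\lambda_+$ with $y_+:=-c-\nabla g(x^k)\lambda_+\in L^\perp$. By continuity, $x_+\in\operatorname{relint}\Phi$ and $y_+\in\operatorname{relint}N(\Phi)$. On the feasible set of (3), the objective differs by a constant from the linear function given by $-y_+$, whose set of minimizers over $C$ is $\Phi$. Hence $x_+$ is the unique solution. Taylor's formula gives $\nabla g(x^k)^T(x_+-x)=O(\|x^k-x\|^2)$, which proves quadratic convergence.

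Let $d\ge1$. For every $x^k$ there is a nonzero $e\in L\cap\ker\nabla g(x^k)^T$. A point of $C$ in a fixed small neighborhood of $x$ stays in $C$ when moved slightly along $\pm e$. This neighborhood therefore contains no vertex of any subproblem. □

## 2 Probability of local convergence

We make the following assumptions.

**(A1)** The polytopes $\Omega_N$ converge to $\Omega$ in the Hausdorff distance and do not depend on $p$.

**(A2)** For every $p$ in an open set $V$, the problem $\mathrm P(p;\Omega)$ is feasible and the CQ holds at each of its minimizers.

**(A3)** The parameter $p$ is random, with a density $\psi$ on $V$.

We write $F,\Delta,v$ for the normal map, the determinant (1) and the optimal value associated with $\Omega$. Those associated with $\Omega_N$ are $F_N,\Delta_N,v_N$.

**Lemma 2.** *Let $\mathrm P(p;\Omega)$ be feasible, with the CQ at each minimizer. Let $p_j\to p$, and let $C_j\to\Omega$ be compact convex sets. Then $\mathrm P(p_j;C_j)$ is feasible for large $j$, and its optimal value tends to $v(p)$.*

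*If $x_j$ is feasible and $c_j^Tx_j\to v(p)$, then $x_j$ accumulates only at minimizers of $\mathrm P(p;\Omega)$ and satisfies the CQ for large $j$. If the $x_j$ are also stationary, the corresponding $\zeta_j$ are bounded and accumulate only in $F^{-1}(p)$.*

*Proof.* The projections $\Pi_{C_j}$ converge locally uniformly to $\Pi_\Omega$, so limits of normal vectors are normal vectors. The CQ at a minimizer $\bar x$ therefore gives $\sigma>0$ such that

$$\|\nabla g(x)\mu+y\|\ge\sigma\|\mu\| \tag{5}$$

for all large $j$, all $x\in C_j$ near $\bar x$, all $y\in N_{C_j}(x)$ and all $\mu$.

Minimize $\|g(x)-b_j\|+\frac\sigma2\|x-\Pi_{C_j}(\bar x)\|$ over $C_j$. The minimum tends to zero, so the minimizing points tend to $\bar x$. They satisfy $g(x)=b_j$ for large $j$, since otherwise their optimality condition contradicts (5). This proves feasibility, and shows that the upper limit of the optimal values is at most $v(p)$.

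Compactness gives the opposite inequality and the statement on accumulation points of $x_j$. Applying (5) at those points gives the CQ and bounds the multipliers. Finally, $F_{C_j}\to F$ locally uniformly. □

Let $p$ be regular for $\Omega$. At $\zeta\in F^{-1}(p)$ we define

$$H:=\begin{bmatrix}D&0\end{bmatrix}M(1)^{-1}\begin{bmatrix}I\\0\end{bmatrix},\qquad \Theta:=I-HE,$$

and denote the eigenvalues of $\Theta$ by $\theta_1,\dots,\theta_n$. Let $V_0$ consist of the $p\in V$ that are regular for $\Omega$ and have a unique minimizer $x(p)$.

**Lemma 3.** *Let $p$ be regular for $\Omega$ and $\zeta\in F^{-1}(p)$.*

*(a) We have $\Delta(\zeta;t)=\Delta(\zeta;1)\prod_i\big(\theta_i+(1-\theta_i)t\big)$.*

*(b) If the convex subproblem at $x$ is strongly regular, as assumed in [13], then the SCP map on $\Omega$ has a Jacobian $R$ at $x$, and $\Theta=(I-R)^{-1}$.*

*(c) Under* **(A2)**, *the set $V\setminus V_0$ is null. For $p\in V_0$, the minimizer corresponds to a unique $\zeta(p)$, which is continuous on $V_0$. Every selection of minimizers is differentiable at $p$, with $\partial x/\partial c=-H$. At $\zeta(p)$ there is a matrix $Z$ of full column rank such that*

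$$H=ZZ^T,\qquad Z^TEZ=\operatorname{diag}(\mu_i),\qquad \mu_i\le1. \tag{6}$$

*In particular, the $\theta_i$ at $\zeta(p)$ are the nonnegative numbers $1-\mu_i$, completed by ones.*

*Proof.* (a) Since $M(t)=M(1)-(1-t)\begin{bmatrix}E\\0\end{bmatrix}\begin{bmatrix}D&0\end{bmatrix}$, we have $\Delta(\zeta;t)=\Delta(\zeta;1)\det(I-(1-t)HE)$.

(b) The derivative $F'(\zeta)$ is invertible. Hence, for $\zeta'\to\zeta$ and $p'=F(\zeta')$,

$$x'-x=-H(c'-c)+H_b(b'-b)+o(\|p'-p\|) \tag{7}$$

with some matrix $H_b$. By strong regularity [10], the KKT point $(x_+,\lambda_+)$ of (3) is a Lipschitz function of $x^k$ near $x$. It is also a KKT point of $\mathrm P(p';\Omega)$ for

$$c'=c+(\nabla g(x^k)-\nabla g(x_+))\lambda_+,\qquad b'=g(x_+).$$

Here $p'-p=(E(x^k-x_+),0)+o(\|x^k-x\|)$. Then (7) yields

$$\Theta(x^k-x_+)=x^k-x+o(\|x^k-x\|).$$

Thus $\Theta$ is onto, and $R=I-\Theta^{-1}$.

(c) The function $v(\cdot,b)$ is concave and every minimizer is a supergradient. The minimizer is therefore unique almost everywhere. For $p\in V_0$, its multipliers form a convex set while $F^{-1}(p)$ is discrete, so $\zeta(p)$ is unique. Lemma 2 and (7) give continuity and differentiability.

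For $a\in\mathbf R^n$, solve $M(1)(\omega,\nu)=(a,0)$. Then $Ha=D\omega$, $G^THa=0$ and $a=(I-D)\omega+EHa+G\nu$. For two such vectors $a,a'$ we obtain

$$a^THa'=\omega^T(I-D)D\omega'+(Ha)^TE(Ha').$$

Hence $H$ is symmetric and $HEH\preceq H$. Concavity of $v(\cdot,b)$ gives $H\succeq0$. Factor $H=ZZ^T$ and rotate the columns of $Z$ to obtain (6). □

The following lemma relates $\Omega_N$ to $\Omega$. It is a counterpart, for KKT systems, of the weak continuity of the curvature measures of convex bodies [12].

**Lemma 4.** *Under* **(A1)**, *each coefficient of the polynomial $t\mapsto\Delta_N(\cdot;t)$ converges to the corresponding coefficient of $\Delta(\cdot;t)$, weakly-star in $L^\infty(U)$, for every bounded open set $U$.*

*Proof.* We use the weak continuity of minors [3, Theorem 8.20]. If uniformly Lipschitz maps converge uniformly on a ball, then every minor of their Jacobians converges weakly-star in $L^\infty$ to that of the limit. This applies to the projections $\Pi_{\Omega_N}$.

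We have

$$M(t)=\begin{bmatrix}I&G\\0&0\end{bmatrix}+\begin{bmatrix}tE-I\\-G^T\end{bmatrix}D\begin{bmatrix}I&0\end{bmatrix}.$$

By the Laplace and Cauchy–Binet expansions, $\det M(t)$ is a linear combination of $1$ and the minors of $D$. The coefficients are polynomials in $t$, $E$ and $G$. The matrices $E$ and $G$ are evaluated at $(\Pi_{\Omega_N}(w),\lambda)$, so they converge uniformly on $U$. □

For $p\in V_0$, we use the eigenvalues at $\zeta(p)$ to define

$$\alpha(p):=\prod_i\min\{1,\theta_i\},\qquad \beta(p):=\min\Big\{1,\prod_i\theta_i\Big\}.$$

Fix any tolerances $\varepsilon_N\ge0$ tending to zero. Among the $p\in V$ that are regular for $\Omega_N$, we consider two events:

- $\mathcal A_N$: the problem $\mathrm P(p;\Omega_N)$ has a unique minimizer, and it is an attractor.
- $\mathcal B_N$: the problem $\mathrm P(p;\Omega_N)$ has an attractor with objective value at most $v_N(p)+\varepsilon_N$.

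Clearly $\mathcal A_N\subset\mathcal B_N$. We can now state the main theorem.

**Theorem 1.** *[Probability of Convergence] Under* **(A1)**–**(A3)**,

$$\int\alpha\psi\,dp\ \le\ \liminf_{N\to\infty}\operatorname{Prob}(\mathcal A_N)\ \le\ \limsup_{N\to\infty}\operatorname{Prob}(\mathcal B_N)\ \le\ \int\beta\psi\,dp .$$

*Proof.* By weak-star compactness in $L^\infty(V)$, it suffices to prove two claims. Every weak-star limit point of the indicators of $\mathcal B_N$ is at most $\beta$ almost everywhere. Every such limit point for $\mathcal A_N$ is at least $\alpha$ almost everywhere.

*Step 1: the upper bound.* Let $K\subset V_0$ be compact, and let $U$ be a bounded open neighborhood of the compact set $\zeta(K)$. By Lemmas 1 and 2, for large $N$ every $p\in K\cap\mathcal B_N$ is the image under $F_N$ of a point of $U$ with $d=0$. From (2), (4) and Lemma 4,

$$|K\cap\mathcal B_N|\le\int_U\Delta_N(\zeta;0)\,d\zeta\ \longrightarrow\ \int_U\Delta(\zeta;0)\,d\zeta .$$

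Let $U$ shrink to $\zeta(K)$, which $F$ maps bijectively onto $K$. Lemma 3(a) and (2) give

$$\limsup_N|K\cap\mathcal B_N|\le\int_K\prod_i\theta_i\,dp. \tag{8}$$

Since $K$ is arbitrary and an indicator is at most $1$, the first claim follows.

For the second claim we adapt the contact set argument of Alexandrov, Bakelman and Pucci (see [2]). Pass to a subsequence along which the indicators of $\mathcal A_N$ converge weakly-star to $\pi$. Let $p_0=(c_0,b_0)\in V_0$ be a Lebesgue point of $\pi$, and take $H,E,Z,\mu_i$ at $\zeta(p_0)$. We may assume that all $\mu_i<1$, since otherwise $\alpha(p_0)=0$.

*Step 2: a comparison matrix.* Fix $\varepsilon\in(0,1)$ so small that all the numbers $q_i:=\max\{\mu_i,0\}+\varepsilon$ are less than $1$. Complete the columns of $Z$ to a basis of $\mathbf R^n$. Let $Q$ be the symmetric matrix whose quadratic form in this basis is $\operatorname{diag}(q_i)\oplus\tau I$. For large $\tau$, a Schur complement gives $Q\succ0$ and $Q\succ E$. The nonzero eigenvalues of $QH$ are the $q_i$. Therefore

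$$S:=Q^{-1}-H\succ0,\qquad \det(QS)=\prod_i(1-q_i). \tag{9}$$

*Step 3: the contact set.* Let $X_\delta:=\{c:(c-c_0)^TS(c-c_0)\le\delta^2\}$, and let $x(\cdot)$ be a selection of minimizers for $\Omega$. For fixed $b$ with $\|b-b_0\|\le\delta$, define on $X_\delta$

$$f_N(c):=v_N(c,b)-v(c_0,b)-x(c_0,b)^T(c-c_0)+\tfrac12(c-c_0)^TQ^{-1}(c-c_0).$$

By Lemma 3(c), $x(c,b)=x(c_0,b)-H(c-c_0)+o(\delta)$, uniformly in $c$ and $b$. We integrate this supergradient of $v(\cdot,b)$ along segments. By Lemma 2, $v_N\to v$ uniformly on compact subsets of $V$. For small $\delta$, and then for large $N$, it follows that

$$\big|f_N(c)-\tfrac12(c-c_0)^TS(c-c_0)\big|<\tfrac14\varepsilon^2\delta^2 \tag{10}$$

uniformly in $c$ and $b$. By Lemma 2 we may also assume that the minimizers of all these problems $\mathrm P((c,b);\Omega_N)$ are stationary, with Lagrangian Hessians $E_N\prec Q$.

Let $\Gamma$ be the set of interior points of $X_\delta$ at which an affine minorant of $f_N$ on $X_\delta$ touches $f_N$. As $f_N$ is the sum of a concave and a smooth function, it is differentiable at each $c\in\Gamma$. Consequently $\mathrm P((c,b);\Omega_N)$ has a unique minimizer $x_N$, and the slope of the minorant is

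$$\ell(c)=x_N-x(c_0,b)+Q^{-1}(c-c_0). \tag{11}$$

Let $c_1\in X_{(1-\varepsilon)\delta}$. By (10), the function $f_N(c)-(c_1-c_0)^TSc$ is smaller at $c_1$ than anywhere on the boundary of $X_\delta$. It therefore has an interior minimizer, which means that $S(c_1-c_0)\in\ell(\Gamma)$. Hence

$$|\ell(\Gamma)|\ge(1-\varepsilon)^n\det S\ |X_\delta|. \tag{12}$$

The map $\ell$ is locally Lipschitz on $\Gamma$. Indeed, let $c_1,c_2\in\Gamma$. Concavity of $v_N(\cdot,b)$ gives

$$f_N(c)\le f_N(c_2)+\ell(c_2)^T(c-c_2)+\tfrac12\|Q^{-1}\|\,\|c-c_2\|^2 .$$

Together with the two affine minorants, this implies

$$(\ell(c_1)-\ell(c_2))^T(c-c_1)\le\tfrac12\|Q^{-1}\|\,\|c-c_2\|^2\qquad(c\in X_\delta).$$

For nearby $c_1,c_2$, move from $c_1$ a distance $\|c_1-c_2\|$ in the direction $\ell(c_1)-\ell(c_2)$. Taking this point as $c$ gives the Lipschitz constant $2\|Q^{-1}\|$. In particular, $\ell$ maps null sets to null sets.

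*Step 4: contact points give attractors.* Let $c\in\Gamma$, and suppose that $(c,b)$ is regular for $\Omega_N$. By (11), the contact inequality reads

$$v_N(c',b)\ge c'^Tx_N-\tfrac12(c'-c)^TQ^{-1}(c'-c)\qquad(c'\in X_\delta).$$

Let $x_N+e$ be feasible with $e$ small. Take $c'=c-Qe$ and use $v_N(c',b)\le c'^T(x_N+e)$. This gives

$$c^Te\ge\tfrac12e^TQe. \tag{13}$$

Suppose that $d\ge1$ at $x_N$. The implicit function theorem then provides feasible points $x_N+e$ in the same face, with $e\ne0$ arbitrarily small. They satisfy $y^Te=0$ and $g(x_N+e)=g(x_N)$, so

$$c^Te=-\lambda^T\nabla g(x_N)^Te=\tfrac12e^TE_Ne+o(\|e\|^2).$$

Since $E_N\prec Q$, this contradicts (13). Hence $d=0$, and $(c,b)\in\mathcal A_N$ by Lemma 1.

*Step 5: comparison of volumes.* For almost every $b$, Step 4 applies to almost every $c\in\Gamma$. The resulting $x_N$ are isolated points of the sets $\Phi\cap g^{-1}(b)$, where $\Phi$ is a face of $\Omega_N$. There are at most countably many such points. By (11), up to a null set, $\Gamma$ splits into countably many pieces on each of which $\ell$ is a translate of $Q^{-1}$. Thus $|\ell(\Gamma)|\le|\Gamma|/\det Q$. With (9) and (12) we obtain

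$$|\{c\in X_\delta:(c,b)\in\mathcal A_N\}|\ \ge\ |\Gamma|\ \ge\ (1-\varepsilon)^n\prod_i(1-q_i)\,|X_\delta| .$$

Integrate over $\|b-b_0\|\le\delta$, let $N\to\infty$, and then let $\delta\to0$. This gives $\pi(p_0)\ge(1-\varepsilon)^n\prod_i(1-q_i)$. As $\varepsilon\to0$, the right-hand side tends to $\alpha(p_0)$. □

*Remark 1.* i) Suppose that the convergence theorem of [13] applies at $x(p)$ for $p\in V$. Then $\theta_i=1/(1-r_i)$, where $r_i\in(-1,1)$ are the eigenvalues of $R$, and

$$\alpha=\prod_{r_i<0}\frac1{1+|r_i|},\qquad \beta=\min\Big\{1,\frac1{\det(I-R)}\Big\}.$$

If no $r_i$ is negative, the probability tends to $1$. If no $r_i$ is positive, it tends to the mean of $1/\det(I-R)$, whichever polytopes are used. For instance, $j$ eigenvalues equal to $-1/2$, with the others zero, give $\alpha=\beta=(2/3)^j$.

ii) A strict local minimizer satisfying the CQ is covered by intersecting all sets with a small cube around it. Lemma 2 then gives **(A2)** for nearby parameters.

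iii) The theorem concerns full steps and polytopes fixed before $p$ is drawn. It makes no statement about line searches, trust regions or adaptively generated cuts.

Lemma 4 also gives limits that are the same for all approximations.

**Theorem 2.** *[Universal Laws] (a) Under* **(A1)** *alone, for every continuous function $\chi(p,z)$ with compact support,*

$$\int\sum_{\substack{z\text{ KKT point of }\mathrm P(p;\Omega_N)\\ x\text{ an attractor}}}\chi(p,z)\,dp\ \longrightarrow\ \int\sum_{z\text{ KKT point of }\mathrm P(p;\Omega)}\chi(p,z)\,|\det\Theta|\,dp .$$

*(b) Assume* **(A1)**–**(A3)**. *Suppose that, for almost every $p\in V$, the matrix $E$ at $\zeta(p)$ is positive definite on $\{e:G^Te=0,\ c^Te=0\}$. Let $d_N$ be the number of degrees of freedom of the minimizer of $\mathrm P(p;\Omega_N)$. Then $\theta_i\in[0,1]$ almost everywhere, and*

$$\operatorname{Prob}(d_N=j)\to\int\pi_j\psi\,dp,\qquad\text{where}\quad\sum_j\pi_jt^j=\prod_i\big(\theta_i+(1-\theta_i)t\big).$$

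*Proof.* (a) By Lemma 1, (2) and (4), the left-hand side equals

$$\int\chi\big(F_N(\zeta),\Pi_{\Omega_N}(w),\lambda\big)\,\Delta_N(\zeta;0)\,d\zeta .$$

The first factor converges uniformly and is supported in a fixed bounded set. By Lemma 4, the integral converges to the same expression for $\Omega$, and $\Delta(\cdot;0)\ge0$ almost everywhere.

For fixed $w$, $\Delta((w,\lambda);1)$ is a polynomial in $\lambda$ with constant term $\Delta(\zeta;0)$. The set on which $\Delta(\zeta;1)=0\ne\Delta(\zeta;0)$ is therefore null. Now apply (2) and Lemma 3(a).

(b) Since $\Pi_\Omega(w+sy)=\Pi_\Omega(w)$ for $s\ge0$, we have $Dy=0$. The range of $H$ thus lies in $\{e:G^Te=0,\ y^Te=0\}$, which is the subspace in the statement. Hence $\theta_i\in[0,1]$ by (6).

Let $K\subset V_0$ be a compact set on which the definiteness condition holds. This condition is open in $(x,y,\lambda)$. On a small neighborhood $U$ of $\zeta(K)$ we therefore have $E|_T\succ0$ in (4), for all large $N$. The coefficient of $t^j$ in $\Delta_N$ then equals $|\Delta_N(\cdot;1)|$ where $d=j$, and vanishes elsewhere. As in (8),

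$$\limsup_N|\{p\in K:d_N=j\}|\le\int_K\pi_j\,dp .$$

For large $N$, Lemma 2 and the concavity of $v_N(\cdot,b)$ show that $d_N$ is defined almost everywhere on $K$. The measures on the left and the integrals on the right therefore both sum to $|K|$ over $j$. This forces convergence for each $j$. Since $K$ is arbitrary, the claim follows. □

*Remark 2.* Part (a) includes saddle points. A KKT point with a strongly regular subproblem produces on average $1/|\det(I-R)|$ attractors, even if it repels SCP on $\Omega$. In part (b), $(\pi_j)$ is the law of a sum of independent Bernoulli variables with parameters $1-\theta_i$.

## 3 Sharpness of the bounds

For positive $\theta_i$, we have $\alpha<\beta$ exactly when there are eigenvalues on both sides of $1$. We now show that this gap reflects a real dependence on the polytopes.

**Theorem 3.** *[Sharpness] Let $\mathrm P(p^*;\Omega)$ have a unique minimizer $x^*$. Suppose that, near $x^*$, the set $\Omega$ is described by one active $C^2$ inequality and has a boundary with positive definite second fundamental form. Suppose also that LICQ, strict complementarity and the second order sufficient condition hold at $x^*$. Let $\alpha^*,\beta^*$ be formed from $\Theta=I+(\partial x/\partial c)E$ at $p^*$.*

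*Then for each $\varepsilon>0$ there is an open neighborhood $W$ of $p^*$ with the following property. For every density on $W$, there are two sequences of polytopes converging to $\Omega$ that satisfy, respectively,*

$$\limsup_N\operatorname{Prob}(\mathcal A_N)\le\alpha^*+\varepsilon\qquad\text{and}\qquad\liminf_N\operatorname{Prob}(\mathcal A_N)\ge\beta^*-\varepsilon .$$

*Proof.* We first approximate $\Omega$ by convex sets with creases, and then apply Theorem 1 to those sets.

*Step 1: reduction.* Attractors and the $\theta_i$ are invariant under affine changes of $x$. Put $k:=n-m-1$, and choose coordinates $x=(\xi,\eta,\tau)\in\mathbf R^k\times\mathbf R^m\times\mathbf R$ such that:

- $x^*=0$ and $y^*=(0,0,-1)$;
- the lower boundary of $\Omega$ is $\tau=\varphi(\xi,\eta)$, with $\nabla\varphi(0)=0$ and $\nabla^2\varphi(0)=I$;
- $\partial_\xi g(0)=0$ and $\partial_\eta g(0)$ is invertible.

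Near $x^*$, the equations $g(x)=b$ and $\tau-\varphi=\sigma$ determine $x$ as a $C^2$ function of $(\xi,\sigma,b)$. Let $f(\xi,\sigma,p)$ be the resulting objective. At $(0,0,p^*)$,

$$f_\sigma=1,\qquad f_\xi=0,\qquad f_{\xi\xi}=A:=I+E_{\xi\xi}\succ0 .$$

We will use the following consequence of the implicit function theorem. Suppose that a minimizer moves with $c$ as a nondegenerate critical point of $c^Tx$ on a parametrized manifold independent of $c$. If $J$ is the Jacobian of the parametrization and $A'$ the reduced Hessian, then $H=JA'^{-1}J^T$. Apart from ones, the $\theta_i$ are then the eigenvalues of

$$I-A'^{-1}J^TEJ. \tag{14}$$

At $p^*$, this matrix is $A^{-1}$. Moreover, the minimizer $\bar\xi(p)$ of $f(\cdot,0,p)$ is a $C^1$ submersion near $p^*$. For small $W$, the random vector $\bar\xi(p)$ therefore has a density.

*Step 2: intermediate sets.* Let $e_\rho$ be the $\rho$-periodic function equal to $\frac12s(\rho-s)$ on $[0,\rho]$. It is nonnegative and $\rho/2$-Lipschitz, and $e_\rho''\ge-1$ as a distribution. For an index set $\mathcal I\subset\{1,\dots,k\}$ and widths $\rho_i\in(0,1]$, to be chosen below, put

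$$q(s):=\sum_{i\in\mathcal I}e_{\rho_i}(s_i).$$

Let $\kappa>0$ be small. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ near $0$, and supported in a small ball on which $\nabla^2\varphi\succeq(1-\kappa/2)I$. Replace $\varphi$ by

$$\varphi^h:=\varphi+(1-\kappa)\,\chi(\xi,\eta)\,h^2q(\xi/h).$$

On that ball, the distributional Hessian of $\varphi^h$ is at least $(\kappa/2-O(h))I$. For small $h$ we thus obtain compact convex sets $\Omega^h$, and $\Omega^h\to\Omega$ as $h\to0$.

By Lemma 2, for small $W$ and $h$, the set $\Omega^h$ satisfies **(A2)** on $W$. Its minimizers and multipliers are arbitrarily close to those at $p^*$, so we may assume $\chi=1$ near the minimizers. Let $\alpha^h,\beta^h$ be the bounds for $\Omega^h$. It suffices to give two constructions for which, respectively,

$$\limsup_{h\to0}\int\beta^h\psi\,dp\le\alpha^*+\varepsilon,\qquad \liminf_{h\to0}\int\alpha^h\psi\,dp\ge\beta^*-\varepsilon. \tag{15}$$

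Theorem 1 for each $\Omega^h$, followed by a diagonal choice of polytopes, then finishes the proof.

Below, $o(1)$ denotes a quantity that becomes arbitrarily small when $\kappa$, then $W$, and then $h$ are taken small, with the $\rho_i$ fixed. Put $\bar s:=\bar\xi(p)/h$. Since $f_\sigma>0$, a minimizer over $\Omega^h$ has $\xi=hs$, where $s$ minimizes

$$h^{-2}f\big(hs,(1-\kappa)h^2q(s),p\big).$$

Comparison with $s=\bar s$ and the strong convexity of $f(\cdot,0,p)$ bound $\|s-\bar s\|$ by a constant independent of $\kappa,p,h$. Differentiating shows that, on any ball of fixed radius about $\bar s$, this function differs from

$$u(s):=\tfrac12(s-\bar s)^TA(s-\bar s)+q(s) \tag{16}$$

by a function with Lipschitz constant $o(1)$. By the Riemann–Lebesgue lemma, $\bar s$ becomes uniformly distributed modulo any fixed full-rank lattice as $h\to0$.

*Step 3: approaching the lower bound.* Rotate $\xi$ so that $A=\operatorname{diag}(a_i)$. Take $\mathcal I=\{i:a_i>1\}$ and $\rho_i=1$. Then $\alpha^*=\prod_{i\in\mathcal I}a_i^{-1}$.

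Let $\mathcal I_0$ be the set of $i\in\mathcal I$ for which the minimizing $s_i$ is an integer. For $i\in\mathcal I_0$, optimality and (16) give $a_i|s_i-\bar s_i|\le\frac12+o(1)$. By equidistribution, the event $\mathcal I_0=\mathcal I$ has probability at most $\alpha^*+o(1)$.

Now let $\mathcal I_0\neq\mathcal I$. Fix the integers $s_i$ for $i\in\mathcal I_0$, and the unit intervals containing $s_i$ for $i\in\mathcal I\setminus\mathcal I_0$. This defines a $C^2$ manifold, parametrized by $(\xi_i)_{i\notin\mathcal I_0}$, on which the minimizer is a critical point. Up to $o(1)$, its reduced Hessian $A'$ is diagonal, with entries $a_i-1+\kappa$ for $i\in\mathcal I\setminus\mathcal I_0$ and $a_i$ for $i\notin\mathcal I$. In particular, $A'$ is uniformly positive definite. Also $J^TEJ=\operatorname{diag}(a_i-1)+o(1)$.

There are countably many such branches of critical points. At almost every $p$, the minimizer has the same derivative as the branch on which it lies. Hence (14) gives

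$$\det\Theta=\prod_{i\in\mathcal I\setminus\mathcal I_0}\frac{\kappa}{a_i-1+\kappa}\ \prod_{i\notin\mathcal I}\frac1{a_i}+o(1)=o(1).$$

So $\beta^h=o(1)$ on this event, while $\beta^h\le1$ always. This proves the first inequality in (15).

*Step 4: approaching the upper bound.* We may assume $k\ge1$, since for $k=0$ all $\theta_i$ equal $1$. Put $a:=(\det A)^{1/k}$ and $a_0:=\min\{1,a\}$, so that $\beta^*=(a_0/a)^k$.

After a rotation of $\xi$, we have $A=aY^TY$ with $Y$ unit lower triangular. This is the geometric mean decomposition [6]. To obtain it, choose the last basis vector so that $A_{kk}=a$, complete the square in the last variable, and repeat with the Schur complement.

Take $\mathcal I=\{1,\dots,k\}$ and $\rho_i=\rho^i$, and fix a small $\delta>0$. Consider the event that some point $s^0$ of the lattice $\prod_i\rho_i\mathbf Z$ satisfies

$$\big|(Y(\bar s-s^0))_i\big|\le(1-\delta)\frac{a_0\rho_i}{2a},\qquad i=1,\dots,k. \tag{17}$$

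These regions are disjoint for different $s^0$, as one sees from the first coordinate in which two lattice points differ. Since $\det Y=1$, the probability of the event tends to $(1-\delta)^k\beta^*$.

Assume (17) and put $\omega:=Y(s-s^0)$. For every real $t$,

$$\tfrac a2t^2+e_{\rho_i}(t)\ge\tfrac12a_0\rho_i|t|,$$

as is checked separately for $|t|\le\rho_i$ and $|t|\ge\rho_i$. Moreover, $s_i-s_i^0-\omega_i$ is a linear combination of $\omega_1,\dots,\omega_{i-1}$. Using the periodicity and the Lipschitz constant of $e_{\rho_i}$, we obtain

$$u(s)-u(s^0)\ \ge\ \frac{\delta a_0}2\sum_i\rho_i|\omega_i|-C_Y\sum_i\rho_i\sum_{j<i}|\omega_j|\ \ge\ \frac{\delta a_0}4\sum_i\rho_i|\omega_i| .$$

Here $C_Y$ depends only on $Y$, and the last inequality holds once $\rho$ is fixed small enough.

Thus $s^0$ is a sharp minimizer of $u$, and it persists under a perturbation with Lipschitz constant $o(1)$. On the event (17), the minimizer over $\Omega^h$ therefore has $\xi=hs^0$. It takes countably many values for each $b$, so $\partial x/\partial c=0$ and $\alpha^h=1$ almost everywhere on this event. For small $\delta$, this proves the second inequality in (15). □

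## 4 An Application to Optimal Control

We apply the results to the minimum-energy spacecraft maneuver considered in [13]. We omit the path constraint and use two forward Euler steps, so that all quantities are explicit.

Let $I_1,I_2,I_3$ be the principal moments of inertia. The angular momentum $\ell$ satisfies

$$\dot\ell=f(\ell)+u,\qquad f(\ell):=\ell\times\operatorname{diag}(I_1,I_2,I_3)^{-1}\ell .$$

The spacecraft initially spins at rate $\omega_0\neq0$ about its third axis, so that $\ell_0=(0,0,I_3\omega_0)^T$ and $f(\ell_0)=0$. With step length $h$, we put $\ell_1:=\ell_0+hu_0$ and

$$x=(u_0,u_1,\tau),\qquad g(x)=\ell_1+hf(\ell_1)+hu_1,$$

$$\Omega=\{x:\tfrac12(\|u_0\|^2+\|u_1\|^2)\le\tau\le\tau_{\max}\},$$

where $\tau_{\max}$ is large. The nominal problem minimizes $\tau$ subject to $g(x)=0$.

Since $\ell^Tf(\ell)=0$, the energy on the feasible set is

$$\frac1{2h^2}\big(\|\ell_1-\ell_0\|^2+\|\ell_1\|^2\big)+\frac12\|f(\ell_1)\|^2 .$$

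Its unique minimizer is $\ell_1=\ell_0/2$. At this point, the only possibly nonzero entries of $B:=hf'(\ell_1)$ are

$$B_{12}=\frac{h\omega_0}2\Big(1-\frac{I_3}{I_2}\Big),\qquad B_{21}=\frac{h\omega_0}2\Big(\frac{I_3}{I_1}-1\Big).$$

Up to the factor $h^{-2}$, the reduced Hessian is $A'=2I+B^TB$. The part contributed by the curvature of $\Omega$ is

$$A'-J^TEJ=I+(I+B)^T(I+B)=A'+B+B^T.$$

The hypotheses of Theorem 3 hold. By (14), the eigenvalues of $\Theta$ are $1+s$, $1-s$ and ones, where

$$s=\frac{|B_{12}+B_{21}|}{\sqrt{(2+B_{12}^2)(2+B_{21}^2)}}<1 .$$

Hence $\alpha^*=1-s$ and $\beta^*=1-s^2$, with $s>0$ whenever $I_1\ne I_2$. As the distribution of $p$ concentrates at the nominal data, the best and worst asymptotic probabilities that the minimizer fails to attract SCP tend to $s^2$ and $s$, respectively.

For example, $(I_1,I_2,I_3)=(1,2,2)$ and $h\omega_0=2$ give $s=1/\sqrt6$. On $\Omega$ itself, SCP converges locally for all nearby data, with nominal rate $s/(1-s)\approx0.69$. On fine polytopes, the minimizer fails to attract the iteration for about one sixth of the nearby data under the best approximations, and for about 41% under the worst.
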